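\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{theoremintro}{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pcc}{\mathbf{Price}^{\mathrm{CC}}}
\newcommand{\ppr}{\mathbf{Price}^{\mathrm{Prime}}}

\title{The Price of Hierarchy for Graph Clustering\\ in All Parameter Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resolution parameter lets one clustering objective describe a graph at many scales. Gan, Gleich, Veldt, Wirth and Zhang showed that $O(\log n)$ clusterings approximate the LambdaPrime and LambdaCC objectives, within any fixed factor above one, for all values of the parameter. Their clusterings need not be nested. We ask how far this result can be strengthened if the clusterings must form one hierarchy, or a few hierarchies.

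For LambdaCC the answer is exact: over all unweighted graphs, the best factor that $k$ hierarchies can guarantee is $(k+1)^{1+1/k}/k$, which equals $4$ for one hierarchy. For both objectives, as $\varepsilon\to0$, a factor $1+\varepsilon$ takes $(1+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ hierarchies in the worst case over graphs of all sizes. For LambdaPrime and one hierarchy, doubling gives a factor $4$, and randomized doubling gives $e$ in expectation. We prove that the best deterministic factor is neither of these: it lies between $e+10^{-8}$ and $4-10^{-17}$. The two objectives therefore have different prices of hierarchy, although their optimal clusterings coincide.
\end{abstract}

\section{Introduction}
Many graphs have meaningful clusters at several scales, and there are two common ways to describe them. One is to optimize an objective repeatedly while varying a resolution parameter. The other is to report a hierarchy, in which each clustering refines the previous one. Several methods use the first description to produce the second~\cite{bonald,jeub}. However, optimal clusterings at different resolutions can cross, so some quality must be lost in the conversion. In this paper we bound that loss from above and below. The lower bounds hold regardless of running time.

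\subsection{Parametric Graph Clustering}
Let $G=(V,E)$ be a simple, unweighted graph with $n$ nodes and $m\ge1$ edges. For a clustering $\C$, that is, a partition of $V$, let $P(\C)$ count the edges between clusters. Let $N(\C)$ count the pairs of nodes that share a cluster, and let $\bar N(\C)$ count those pairs that are not edges. For $\lambda\in(0,1)$, the LambdaPrime~\cite{gan} and LambdaCC~\cite{veldt} objectives ask us to minimize
\[
\mathbf{LamPrime}(\C,\lambda)=P(\C)+\lambda N(\C),\qquad
\mathbf{LamCC}(\C,\lambda)=(1-\lambda)P(\C)+\lambda\bar N(\C).
\]
The two scores differ by $\lambda m$, so they have the same minimizers.

\subsection{Hierarchies in All Parameter Regimes}
A family of clusterings is \emph{$\rho$-approximate at $\lambda$} if one of its members has at most $\rho$ times the optimal score there. For $0<\varepsilon\le1$ and either objective, Gan et al.~\cite{gan} give a family of $O(\varepsilon^{-1}\log n)$ clusterings that is $(1+\varepsilon)$-approximate at every $\lambda$. They also show that $\Omega(\log n)$ clusterings can be necessary. Hierarchical clustering is among their motivations, but their families are not required to be nested. We add this requirement, borrowing the name used for metric clustering in~\cite{ar}.

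\begin{definition}
A \emph{hierarchy} is a set of clusterings that is totally ordered by refinement. The \emph{price of $k$ hierarchies} is the least $\rho$ such that every graph has $k$ hierarchies whose union is $\rho$-approximate at every $\lambda\in(0,1)$. We denote it by $\ppr_k$ for LambdaPrime and by $\pcc_k$ for LambdaCC.
\end{definition}

\subsection{Overview of Contributions}
\paragraph*{The Exact Price for LambdaCC}
We first determine the trade-off between the number of hierarchies and the approximation factor.
\begin{theoremintro}
(Section~\ref{sec:cc}, Theorems~\ref{thm:upper} and~\ref{thm:cc}.) For every $k\ge1$,
\[\ppr_k\le\pcc_k=\rho_k,\qquad\text{where }\rho_k=\frac{(k+1)^{1+1/k}}{k}.\]
\end{theoremintro}
The upper bound applies the standard doubling technique~\cite{ckny,dl,lin}, and the constant $\rho_k$ is known from multiprocessor contract scheduling~\cite{bpzf,lah}. We show that paths of cliques leave no room to improve on it.

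\paragraph*{The Number of Hierarchies Needed}
That construction fails for LambdaPrime, which charges for the pairs inside a large clique. A second class of graphs shows that the asymptotic behavior is nevertheless the same.
\begin{theoremintro}
(Section~\ref{sec:many}, Theorem~\ref{thm:many}.) For either objective, as $\varepsilon\to0$, the least $k$ for which $k$ hierarchies give a factor $1+\varepsilon$ on every graph is $(1+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$.
\end{theoremintro}
Thus the $\log n$ in the lower bound of Gan et al.\ disappears when we count hierarchies in place of clusterings.

\paragraph*{Separating LambdaPrime from Both Doubling Bounds}
Our main technical results concern a single hierarchy. Here $4$ and $e$ are the natural candidates for the price, since they are the optimal deterministic and randomized ratios for online bidding~\cite{ckny}. We rule out both.
\begin{theoremintro}
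(Sections~\ref{sec:e} and~\ref{sec:four}, Theorems~\ref{thm:e} and~\ref{thm:four}.)
\[e+10^{-8}\le\ppr_1\le4-10^{-17}.\]
\end{theoremintro}
Both inequalities come from one phenomenon. A hierarchy can imitate a randomized strategy by refining different parts of the graph on different schedules. We show that for LambdaPrime some imitation is possible whenever doubling is nearly tight. We also construct graphs on which perfect imitation is impossible, because the schedules cannot be kept consistent across distant scales. The two margins are not optimized, and we do not determine $\ppr_1$. The upper bound is an existence result that uses optimal clusterings.

\section{Hierarchies and Dendrograms}
After dividing LambdaCC by $1-\lambda$, both objectives take the form $P+\mu Q$. For LambdaPrime, $Q=N$ and $\mu=\lambda$. For LambdaCC, $Q=\bar N$ and $\mu=\lambda/(1-\lambda)$. The common refinement $\C\wedge\C'$ cuts exactly the edges cut by $\C$ or $\C'$, so
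\begin{equation}\label{eq:meet}
P(\C\wedge\C')\le P(\C)+P(\C'),\qquad Q(\C\wedge\C')\le\min\{Q(\C),Q(\C')\}.
\end{equation}

A \emph{dendrogram} is a family of subsets of $V$, including $V$, any two of which are nested or disjoint. A \emph{pruning} is a clustering made of members of this family. Allowing an arbitrary pruning for each $\lambda$ might seem more powerful than using a hierarchy. As in cost-complexity pruning of decision trees~\cite{cart}, it is not, and so all our results also hold for dendrograms.

\begin{lemma}
Every dendrogram has a hierarchy of prunings that contains a best pruning for every $\lambda$.
\end{lemma}
\begin{proof}
Let $\C$ and $\C'$ be best prunings at $\mu<\mu'$. The maximal sets among their clusters form a pruning $\mathcal J$. The remaining clusters, counted with multiplicity, form $\C\wedge\C'$. Both $P$ and $Q$ are sums over clusters. Hence replacing $\C$ by $\mathcal J$ at $\mu$, and $\C'$ by $\C\wedge\C'$ at $\mu'$, changes the sum of the two scores by $(\mu'-\mu)(Q(\C\wedge\C')-Q(\C'))\le0$. Neither score can decrease, so $\C\wedge\C'$ is a best pruning at $\mu'$. Now choose a parameter in the interior of each linear piece of the best pruning score, and take successive common refinements.
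\end{proof}

\section{Optimal Hierarchies for LambdaCC}\label{sec:cc}
We start by converting an arbitrary family into $k$ hierarchies.

\begin{theorem}\label{thm:upper}
For either objective, a family that is $\alpha$-approximate at every $\lambda$ can be converted into $k$ hierarchies whose union is $\alpha\rho_k$-approximate at every $\lambda$. It can also be converted into one random hierarchy whose expected approximation factor at each $\lambda$ is at most $\alpha e$.
\end{theorem}
\begin{proof}
Add the clustering $\{V\}$ to the family. For $b>0$, let $\C(b)$ minimize $Q$ among the members with $P\le b$. Put $r=(k+1)^{1/k}$, and for each integer $i$ define
\[\D_i=\bigwedge_{j\ge0}\C(r^{i-jk}).\]
Each residue class of $i$ modulo $k$ gives a hierarchy. By~\eqref{eq:meet}, we have $P(\D_i)\le r^i(k+1)/k$ and $Q(\D_i)\le Q(\C(r^i))$.

Let $\C$ be a member of the family. If $r^{i-1}<P(\C)\le r^i$, then $P(\D_i)\le\rho_kP(\C)$ and $Q(\D_i)\le Q(\C)$. If $P(\C)=0$, the same inequalities hold for $i=-1$, because $P$ is an integer. This proves the first statement.

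For the second, use one hierarchy with budgets $e^{i+U}$, where $U$ is uniform in $[0,1)$. If $P(\C)>0$, the least budget that is at least $P(\C)$ has mean $(e-1)P(\C)$. Including all smaller budgets multiplies this by $e/(e-1)$.
\end{proof}
Applying the theorem to the family of all clusterings bounds both prices by $\rho_k$. The conversion takes time polynomial in $n$, $k$ and the size of the family. In particular, the efficiently computable $O(\log n)$-approximate LambdaPrime family of~\cite{gan} can be taken to be one hierarchy.

\subsection{Tightness on Paths of Cliques}
We need a finite form of the scheduling lower bound in~\cite{bpzf,lah}. We include a proof, which extends the argument for $k=1$ attributed to Azar in~\cite{ckny}.

\begin{lemma}\label{lem:chains}
Let $1\le\rho<\rho_k$ and let $T$ be sufficiently large. Say that $F\subseteq\{1,\dots,T\}$ \emph{serves} $t$ if it has an element that is at least $t$ and its elements sum to at most $\rho t$. Then the members of $k$ chains under inclusion cannot serve all of $1,\dots,T$.
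\end{lemma}
\begin{proof}
Suppose they do. Put $b_0=0$. While $b_{i-1}<T$, choose a chain and a member $F_i$ of it that serves $b_{i-1}+1$, and put $b_i=\max F_i$. Since $b_{i-1}<b_i\le\rho(b_{i-1}+1)$, the length of this sequence tends to infinity with $T$.

Let $S_i=b_1+\dots+b_i$. If $j<i$ and $F_j,F_i$ come from the same chain, then $b_j\in F_i$. Hence $S_i$ is at most the total of the sums of at most $k$ sets, namely the last set chosen from each chain by step $i$. For $i>k+1$ this gives
\[S_i\le\rho(b_{i-1}+\dots+b_{i-k}+k)=\rho(S_{i-1}-S_{i-k-1}+k).\]
Fix $\rho'\in(\rho,\rho_k)$. Since $S_i\ge i$, there is an $i_0$, independent of $T$, such that $S_{i-1}\ge S_i/\rho'+S_{i-k-1}$ for $i\ge i_0$. Split the first term on the right into $k$ equal parts. The arithmetic--geometric mean inequality yields
\[S_{i-1}^{k+1}\ge(\rho_k/\rho')^k\,S_i^k\,S_{i-k-1}.\]
Writing $r_i=\ln(S_i/S_{i-1})$ and $\delta=\ln(\rho_k/\rho')>0$, we obtain, for $i\ge i_0$,
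\[0<r_i\le\ln\rho',\qquad r_i\le\frac{r_{i-1}+\dots+r_{i-k}}{k}-\delta.\]
By induction, $r_i\le\ln\rho'-j\delta$ for $i\ge i_0+jk$. This bounds the length of the sequence independently of $T$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:cc}
For every $k\ge1$, we have $\pcc_k=\rho_k$.
\end{theorem}
\begin{proof}
Let $1\le\rho_0<\rho<\rho_k$, take $T$ from Lemma~\ref{lem:chains}, and let $M$ be a large integer. Form disjoint cliques $V_0,\dots,V_T$, with $|V_t|=M^{2(T-t)}$ for $t<T$ and $|V_T|=M^{4T}$. For $1\le t\le T$, join $V_{t-1}$ to $V_t$ by $t$ edges, called \emph{bundle $t$}. Consider the score $P+\mu_t\bar N$, where $\mu_t=M^{-4T-2(T-t)-1}$.

Cutting only bundle $t$ gives two clusters, with
\[\bar N\le2M^{4T}+2M^{4T+2(T-t)}.\]
The first term bounds the pairs outside $V_T$, and the second bounds the pairs with exactly one node in $V_T$. The optimal score is therefore at most $t+4/M$.

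Splitting a clique costs at least $M^2-1$, and placing $V_{t-1}$ with $V_T$ costs at least $M-1$. For large $M$, a $\rho_0$-approximate clustering does neither. It therefore cuts a set of whole bundles, one of which has index at least $t$, and their indices sum to at most $\rho_0(t+4/M)\le\rho t$. This set of indices serves $t$. The sets arising from one hierarchy form a chain, so by Lemma~\ref{lem:chains}, $k$ hierarchies cannot be $\rho_0$-approximate at all of $\mu_1,\dots,\mu_T$.
\end{proof}

\section{Lower Bounds on Layered Graphs}
From now on the objective is LambdaPrime.

\subsection{Overview of Proof}
We use a rooted tree whose layers become lighter, and more expensive to cut, toward the root. As $\lambda$ grows, the cluster of the root must lose one layer after another. Along a random leaf-to-root path, the successive cuts act as the bids of a randomized bidding strategy. This is enough for our bound on many hierarchies.

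To pass $e$, we add edges within the layers. They barely change the optimal score, but they force early bids to be nearly independent of much later bids. In contrast, a strategy with ratio close to $e$ must multiply its bid by almost exactly $e$ each time, so its early bids predict its later ones.

\subsection{A Class of Layered Graphs}
Fix $0<w_1<\dots<w_T$ and $\beta\ge0$. Let $M\ge2$ be an integer, and put $q=M^{2T}$ and $[q]=\{1,\dots,q\}$. We first define a graph $\Gamma$ with node masses and edge weights.
\begin{itemize}
\item For $0\le l\le T$, \emph{layer $l$} has a node for each tuple $(x_{l+1},\dots,x_T)\in[q]^{T-l}$. These nodes share total mass $\pi_l=M^{T-l}$ equally. The only node of layer $T$ is the \emph{root}. For $\bx\in[q]^T$, write $v_l(\bx)=(x_{l+1},\dots,x_T)$.
\item For $1\le j\le T$, the \emph{tree edges of class $j$} are the pairs $\{v_{j-1}(\bx),v_j(\bx)\}$. They share total weight $w_j$ equally.
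\item For $0\le l<j\le T$, the \emph{cross edges of type $(l,j)$} join the nodes of layer $l$ that differ only in coordinate $j$. They share total weight $\beta w_j/(2(j-l)^2)$ equally.
\end{itemize}
Put $\mu_t=1/(M\pi_t^2)$. For a clustering $\C$ of $\Gamma$, let $w(\C)$ be the weight of its cut edges, let $\pi(S)$ be the mass of a cluster $S$, and define
\[F_t(\C)=w(\C)+\mu_t\sum_{S\in\C}\pi(S)^2.\]

To obtain an unweighted graph $G$, choose a large integer $\Lambda$. Replace a node of mass $\pi$ by a clique on $\lceil\Lambda^2\pi\rceil$ nodes, and an edge of weight $w$ by $\lceil\Lambda w\rceil$ distinct edges between the two cliques. Put $\lambda_t=2\mu_t/\Lambda^3$. Below, $\bx$ is uniform in $[q]^T$.

\begin{lemma}\label{lem:bids}
Let $\rho\ge1$ and $\rho'>(1+\beta)\rho$. Choose $M$, and then $\Lambda$, sufficiently large. Suppose a hierarchy of $G$ is $\rho$-approximate at $\lambda_t$ for every $t$ in a set $I\subseteq\{1,\dots,T\}$. Then there are functions $b_t:[q]^T\to\{t,\dots,T\}$, for $t\in I$, that are nondecreasing in $t$ and have the following properties.
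\begin{enumerate}
\item[(a)] The value $b_t(\bx)$ depends only on $x_{t+1},\dots,x_T$.
\item[(b)] For $t\in I$, the set $B_t(\bx)=\{b_s(\bx):s\in I,\ s\le t\}$ satisfies $\E\sum_{j\in B_t(\bx)}w_j\le\rho'w_t$.
\item[(c)] Let $\beta>0$, $s\in I$ and $s\le t<T$. If $\bx'$ is obtained from $\bx$ by independently redrawing $x_{t+1},\dots,x_T$, then
\[\Pr[b_s(\bx)\ne b_s(\bx')]\le\frac{2\rho'}{\beta}\max_{j>t}\frac{(j-s)^2w_s}{w_j}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first bound the minimum of $F_t$. Put layers $t,\dots,T$ in one cluster, and group the other nodes by coordinate $t$. This cuts only the tree edges of class $t$ and the cross edges of types $(l,t)$, whose total weight is at most $(1+\beta)w_t$. The squared masses sum to at most $4\pi_t^2+4\pi_0^2/q\le8\pi_t^2$. Hence $\min F_t\le(1+\beta)w_t+8/M$.

A clustering of $G$ that splits no clique corresponds to a clustering of $\Gamma$. As $\Lambda\to\infty$, its score at $\lambda_t$, divided by $\Lambda$, tends to $F_t$. The convergence is uniform, because $\Gamma$ has finitely many clusterings. Splitting a clique costs $\Omega(\Lambda^2)$, so we may discard all members of the hierarchy that do so. Fix $\rho_1$ with $(1+\beta)\rho<\rho_1<\rho'$. For large $M$ and $\Lambda$, and every $t\in I$, some remaining member has $F_t\le\rho_1w_t$. In that member, the cluster of the root has mass at most $\pi_t\sqrt{\rho_1w_TM}$.

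Let $\D_t$ be the coarsest member that satisfies this mass bound, and let $R_t$ be its root cluster. Then $w(\D_t)\le\rho_1w_t$, and $\D_t$ refines $\D_s$ for $s<t$. Define
\[b_t(\bx)=\max\bigl(\{t\}\cup\{j:t<j\le T,\ v_{j-1}(\bx)\notin R_t\}\bigr).\]
These functions are nondecreasing in $t$ and satisfy (a).

For (b), the mass bound gives $\Pr[v_{s-1}(\bx)\in R_s]\le\sqrt{\rho_1w_T/M}$. Outside this event, the tree edge of class $b_s(\bx)$ on the path of $\bx$ has exactly one end in $R_s$. It is then cut by $\D_t$ for all $t\ge s$ in $I$. The path uses a uniformly random edge of each class. Therefore, for large $M$,
\[\E\sum_{j\in B_t(\bx)}w_j\le w(\D_t)+Tw_T\sqrt{\rho_1w_T/M}\le\rho'w_t.\]

For (c), redraw the coordinates one at a time, noting that each intermediate vector is uniform. Suppose that redrawing coordinate $j$ changes $b_s$. Then, for some $l$ with $s\le l<j$, exactly one of the old and new nodes in layer $l$ belongs to $R_s$. Given that they differ, these two nodes form a uniformly random cross edge of type $(l,j)$. If $\D_s$ cuts weight $c_{lj}$ of that type, the probability of a change is thus at most $\sum_{l=s}^{j-1}2(j-s)^2c_{lj}/(\beta w_j)$. Sum over $j>t$ and use $\sum_{l,j}c_{lj}\le\rho'w_s$.
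\end{proof}

\subsection{Counting Hierarchies}\label{sec:many}
\begin{theorem}\label{thm:many}
As $k\to\infty$, both $\ppr_k$ and $\pcc_k$ equal $1+(1+o(1))(\ln k)/k$. Consequently, for either objective, the least $k$ whose price is at most $1+\varepsilon$ is $(1+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}
\begin{proof}
Since $\rho_k=1+(1+o(1))(\ln k)/k$, only the lower bound for LambdaPrime remains. Let $y>1$, and apply Lemma~\ref{lem:bids} with $T=k+1$, $w_t=y^t$, $\beta=0$, $\rho=\ppr_k$ and any $\rho'>\rho$. One of the $k$ hierarchies is $\rho$-approximate at two parameters $\lambda_s$ and $\lambda_t$, with $s<t$. Take $I=\{s,t\}$ and $p=\Pr[b_s<t]$. Part (b), applied at $s$ and at $t$, gives
\[w_s+(1-p)(w_t-w_s)\le\rho'w_s,\qquad w_t+pw_s\le\rho'w_t.\]
Thus $1-p\le(\rho'-1)/(y-1)$ and $p\le(\rho'-1)y^k$. Adding these and letting $\rho'\to\rho$, we find
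\[\rho-1\ge\Bigl(y^k+\frac1{y-1}\Bigr)^{-1}.\]
Choose $y^k=k/\ln^2k$. Then $y-1\ge\ln y=(\ln k-2\ln\ln k)/k$, so the right side is at least $(1-o(1))(\ln k)/k$.
\end{proof}

\subsection{Establishing a Lower Bound Above $e$}\label{sec:e}
By Theorem~\ref{thm:upper}, averaging the approximation factor over a fixed distribution of $\lambda$ cannot give a lower bound above $e$. In the next proof, the parameter at which we test the hierarchy depends on its own early bids.

\begin{theorem}\label{thm:e}
There is an unweighted graph on which no hierarchy is $(e+10^{-8})$-approximate for LambdaPrime at every $\lambda$.
\end{theorem}
\begin{proof}
Put $h=10^{-9}$, and take the graph of Lemma~\ref{lem:bids} with
\[T=h^{-2},\quad w_t=e^{th},\quad\beta=h,\quad\rho=e+10^{-8},\quad\rho'=(e+2\cdot10^{-8})e^{-h}.\]
Suppose that such a hierarchy exists, and let $I=\{1,\dots,T\}$. For real $\tau\in(0,1/h]$, define $d(\tau)=h\,b_{\lceil\tau/h\rceil}(\bx)$. This is a random nondecreasing step function with $d(\tau)\ge\tau$. Write its distinct values as $d_1<d_2<\cdots$, where $d_i$ is taken on the interval $(\tau_i,\tau_{i+1}]$ of length $\ell_i$. Then $d_i\ge\tau_{i+1}$. By part (b), the function $W(\tau)=\sum_{i:\tau_i<\tau}e^{d_i}$ satisfies
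\begin{equation}\label{eq:ratio}
\E\,W(\tau)e^{-\tau}\le e+2\cdot10^{-8}\qquad\text{for all }\tau\in(0,1/h].
\end{equation}

\paragraph*{Step 1: The intervals have length close to one.}
Define the \emph{loss} of interval $i$ by $L_i=e^{d_i-\tau_i}-e\ell_i$. For $u\ge0$ we have $e^u-eu\ge(u-1)^2$. Indeed, the difference is convex on $[\ln2,\infty)$ with minimum $0$ at $u=1$, and it is concave on $[0,\ln2]$ with value $0$ at $u=0$. It follows that
\begin{equation}\label{eq:loss}
L_i\ge(\ell_i-1)^2\qquad\text{and}\qquad L_i\ge d_i-\tau_{i+1}\ge0.
\end{equation}
Moreover, $\sum_i\ell_i=1/h$ and
\[\sum_ie^{d_i-\tau_i}=\int_0^{1/h}W(\tau)e^{-\tau}\,d\tau+W(1/h)e^{-1/h}.\]
By~\eqref{eq:ratio}, we conclude that $\E\sum_iL_i\le(e+2\cdot10^{-8})(1/h+1)-e/h<23$.

\paragraph*{Step 2: Finding a window with small loss.}
Put $\xi=2.5\cdot10^{-5}$. Call $s\in(0,1/h-104]$ \emph{regular} if the intervals meeting $[s,s+104]$ have total loss at most $\xi$. For each $\bx$, the irregular values of $s$ have measure at most
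\[\sum_i(104+\ell_i)\min\{1,L_i/\xi\}\le\frac{106}{\xi}\sum_iL_i.\]
The inequality is immediate for terms with $\ell_i\le2$. For the others, use $L_i\ge\ell_i-1\ge1$. Since $106\cdot23/(\xi(10^9-104))<0.1$, some $s$ is regular with probability at least $0.9$. Fix this $s$.

\paragraph*{Step 3: Predicting an expensive parameter.}
For $\tau\in[s+99,s+104]$, let $W^*_{\bx}(\tau)$ be the sum of $e^{d_i}$ over the values $d_i$ taken on $[s+99,\tau]$. Clearly $W^*_{\bx}(\tau)\le W(\tau)$. Define
\[\sigma(\bx)=\min\{d(s)+100.06,\ s+104\}.\]
Suppose that $s$ is regular, and let $s\in(\tau_i,\tau_{i+1}]$. By~\eqref{eq:loss}, every interval meeting the window has length between $0.995$ and $1.005$. Hence intervals $i,\dots,i+101$ all exist and meet the window. Put $z=\tau_{i+101}$. By~\eqref{eq:loss} and the Cauchy--Schwarz inequality,
\[|z-\tau_{i+1}-100|\le\sqrt{100\xi}=0.05,\qquad0\le d(s)-\tau_{i+1}\le\xi.\]
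Thus $\sigma(\bx)=d(s)+100.06$ and $s+99<z<\sigma(\bx)\le z+0.12$. Both $d_{i+100}\ge z$ and $d_{i+101}\ge z+0.995$ contribute to $W^*_{\bx}(\sigma(\bx))$, so
\begin{equation}\label{eq:peak}
W^*_{\bx}(\sigma(\bx))\,e^{-\sigma(\bx)}\ge e^{-0.12}(1+e^{0.995})>3.2.
\end{equation}

\paragraph*{Step 4: Using the cross edges.}
Let $t=\lceil s/h\rceil+99/h$, and obtain $\bx'$ by redrawing all coordinates after $t$. By part (c),
\[\Pr[\sigma(\bx')\ne\sigma(\bx)]\le6h^{-3}\max_{u\ge99}u^2e^{-u}<0.01.\]
Together with~\eqref{eq:peak}, this shows that
\[\E\,W^*_{\bx}(\sigma(\bx'))\,e^{-\sigma(\bx')}\ge0.89\cdot3.2>2.8.\]
By part (a), however, the function $W^*_{\bx}$ depends only on the coordinates of $\bx$ after $t$, so it is independent of $\bx'$. Conditioning on $\bx'$ and applying~\eqref{eq:ratio} bounds the same expectation by $e+2\cdot10^{-8}$. This is a contradiction.
\end{proof}

\section{Overcoming the Doubling Barrier}\label{sec:four}
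We now show that the LambdaCC lower bound of $4$ does not hold for LambdaPrime. The difference is that merging a bounded number of clusters increases $N$ by a bounded factor, provided $N\ge1$. No such statement holds for $\bar N$, which is zero on a clique of any size.

\subsection{Levels and Extensions}
Let $f(\lambda)$ be the optimal LambdaPrime score for $\lambda\in[0,1]$. It is concave and continuous, with $f(0)=0$, $f(1)=m$, and $f(\lambda)\le m-1+\lambda$. Hence it is strictly increasing. For a \emph{level} $y\in(0,m]$, we now write $\lambda_y=f^{-1}(y)$. Fix a clustering $\C_y$ that is optimal at $\lambda_y$, and put $P_y=P(\C_y)$ and $N_y=N(\C_y)$. For $y<z$,
\begin{equation}\label{eq:levels}
P_y+\lambda_yN_y=y,\qquad N_z\le N_y,\qquad\lambda_y/\lambda_z\le y/z.
\end{equation}
The second relation follows by adding the optimality inequalities of $\C_y$ and $\C_z$. The third follows from concavity.

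We build the hierarchy in rounds, from coarse to fine. Suppose a round starts at level $x$, and the finest clustering so far is $\D$. During the round, give every edge weight $1/x$ and divide $\lambda$ by $x$. The round then starts at level $1$, the pair counts $N$ are unchanged, and~\eqref{eq:levels} still holds. For a refinement $\C$ of $\D$, define
\[\Phi(\C)=2+P(\C)-P(\D).\]
This is the cut weight of $\C$ if the earlier rounds are charged exactly $2$, as they would be under doubling. We say that $\C$ \emph{covers} $[y,z]$ if
\[\Phi(\C)+\lambda N(\C)\le4f(\lambda)\qquad\text{for all }\lambda\in[\lambda_y,\lambda_z].\]
By concavity, it suffices to check the two endpoints. In particular, it suffices that $\Phi(\C)+\lambda_zN(\C)\le4y$. Doubling uses $\D\wedge\C_2$ on $[1,2]$, then $\D\wedge\C_2\wedge\C_4$ on $[2,4]$, and so on. It reaches each level $z=2,4,8$ with $\Phi\le2z$. The next lemma saves a constant.

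\subsection{Improving One Round}
\begin{lemma}\label{lem:round}
Let $g=10^{-15}$, and suppose that level $8$ exists. For some $z\in\{2,4,8\}$, there are successive refinements of $\D$ that together cover $[1,z]$, the last of which has $\Phi\le2z-g$.
\end{lemma}
\begin{proof}
If $\lambda_zN_z\ge g$ for $z=2$ or $z=4$, then $P_z\le z-g$, and doubling up to $z$ suffices. We therefore assume that
\begin{equation}\label{eq:small}
\lambda_2N_2<g\qquad\text{and}\qquad\lambda_4N_4<g.
\end{equation}
Put $\eta=10^{-8}$, $\theta=60\eta$ and $a=2-\eta$. Let $X$ be the set of edges cut by $\C_4$, so its weight is at most $4$. For $U\subseteq V$, let $X(U)$ be the weight of the edges of $X$ with both ends in $U$.

\paragraph*{Case 1: For some $b\in\{a,2\}$, every cluster $S$ of $\C_b$ has $X(S)<4-\theta$.}
We can divide the clusters of $\C_b$ between two node sets $A$ and $B$ so that $X(A),X(B)\le4-\theta$. If some cluster has $X(S)\ge\theta$, take $A=S$. Otherwise, add clusters to $A$ until $X(A)\ge\theta$ would hold by counting only edges inside those clusters, or until none remain. In this case, and throughout Case~1, we first delete the edges cut by $\C_b$, which cost nothing further once $\C_b$ has been applied. Then $X$ is additive over the clusters of $\C_b$, and the construction gives $X(A)<2\theta$ and $X(B)\le4-\theta$.

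Begin with $\D\wedge\C_b$, which has $\Phi\le4$ and covers $[1,a]$. For $U\in\{A,B\}$, to \emph{apply $\C_y$ in $U$} means to intersect the current clusters inside $U$ with those of $\C_y$. Let $c_U(y)$ be the score at $\lambda_y$ of the restriction of $\C_y$ to $U$, counting only the remaining edges inside $U$. Then
\[c_A(y)+c_B(y)\le y,\qquad c_A(4),\ c_B(4)\le4-\theta+g.\]
After some applications on both sides, $\Phi+\lambda_yN$ is at most $4$ plus the sum of the corresponding values of $c_A$ and $c_B$. This holds whenever $y$ is at most the last level applied on each side.

Suppose that one side, say $A$, has $c_A(8)\le\theta/2$. Apply $\C_8$ in $A$ and $\C_4$ in $B$. The result has
\[\Phi+\lambda_4N\le8-\theta/2+g\le8-4\eta=4a.\]
It covers $[a,4]$, and the lemma holds with $z=4$.

Otherwise, both $c_A(8)$ and $c_B(8)$ are less than $8-\theta/2$. Put $y=4-8\eta$. The numbers $c_A(y)+c_B(4)$ and $c_B(y)+c_A(4)$ sum to at most $8-8\eta$, so by symmetry we may assume that the first is at most $4-4\eta$. Make the following three refinements.
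\begin{center}
\begin{tabular}{lll}
Refinement & Interval covered & Bound on $\Phi+\lambda N$ at its right end\\ \hline
$\C_y$ in $A$ and $\C_4$ in $B$ & $[a,y]$ & $8-4\eta=4a$\\
$\C_8$ in $A$ & $[y,4]$ & $16-34\eta\le4y$\\
$\C_8$ in $B$ & $[4,8]$ & $16-4\eta$
\end{tabular}
\end{center}
The lemma holds with $z=8$.

\paragraph*{Case 2: There are clusters $K_a\in\C_a$ and $K_2\in\C_2$ with $X(K_a),X(K_2)\ge4-\theta$.}
We use the cheaper level $a$ on most of the graph. On the rest we use level $2$, which lets us postpone part of the cost of $\C_4$.

Call an edge of $X$ \emph{good} if both its ends lie in $K_a\cap K_2$, and \emph{bad} otherwise. The bad edges weigh at most $2\theta$, and the good edges weigh at least $4-2\theta$. For a cluster $S\in\C_4$, let $p_y(S)$ be the weight of the edges inside $S$ that $\C_y$ cuts. Let $\mathrm{bad}(S)$ be the weight of the bad edges with an end in $S$. Define
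\[\Delta(S)=p_2(S)-p_a(S)+\mathrm{bad}(S),\]
and extend $\Delta$ additively to unions of clusters of $\C_4$. Every edge of $X$ that $\C_a$ cuts is bad, so
\begin{equation}\label{eq:total}
\Delta(V)\le P_2-(P_a-2\theta)+4\theta\le2-P_a+6\theta.
\end{equation}

For such a union $A$, define a clustering $\Hy_A$ as follows. Use $\C_2$ inside $A$ and $\C_a$ outside $A$, and then merge $K_2\cap A$ with $K_a\setminus A$. No good edge is cut. An edge inside a cluster of $\C_4$ follows $\C_2$ or $\C_a$, according to whether that cluster lies in $A$. A bad edge with no end in $A$ follows $\C_a$. Therefore
\begin{equation}\label{eq:hp}
P(\Hy_A)\le P_a+\Delta(A).
\end{equation}
Both $K_a$ and $K_2$ contain an edge, so $|K_a|\le2\sqrt{N_a}$, $|K_2|\le2\sqrt{N_2}$ and $N_2\ge1$. Hence
\begin{equation}\label{eq:hn}
N(\Hy_A)\le N_a+N_2+4\sqrt{N_aN_2}\le\tfrac32N_a+9N_2.
\end{equation}

\emph{Choosing $A$.} Let $A_0$ be the union of the clusters of $\C_4$ with $\Delta\le0$, and put $\Delta_+=\Delta(V\setminus A_0)$. Let $Z$ be the union of the clusters with $\Delta>\Delta_+/4000$. There are fewer than $4000$ of these. Pack the remaining clusters greedily into groups, closing a group once its total exceeds $\Delta_+/4000$. After adding empty groups, we have exactly $4000$ groups, each with $\Delta\le\Delta_+/2000$.

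Every good edge lies inside the union of $A_0$, $Z$ and some two groups. We can thus choose $A$, consisting of $A_0$ and two groups, so that the good edges inside $A\cup Z$ weigh at least
\begin{equation}\label{eq:saved}
(4-2\theta)\Big/\binom{4000}{2}\ge4\cdot10^{-7}.
\end{equation}
Since $\Delta(A_0)\le0$, we also have $\Delta(A)\le\Delta(A_0)+\Delta_+/1000\le\Delta(V)/1000$.

\emph{First refinement.} Let $\D_1=\D\wedge\Hy_A$, and put $u=a-P_a=\lambda_aN_a\ge0$. By~\eqref{eq:levels}, $\frac32\lambda_1N_a\le0.8u$. Using~\eqref{eq:small}--\eqref{eq:hn}, we get
\[\Phi(\D_1)+\lambda_1N(\D_1)\le2+(a-u)+\frac{\eta+u+6\theta}{1000}+0.8u+9g\le4-\frac\eta2.\]
At the other endpoint, $\Phi(\D_1)+\lambda_aN(\D_1)\le4+3+9g\le4a$. Thus $\D_1$ covers $[1,a]$.

\emph{Second refinement.} Let $Y=(K_2\cap A)\cup Z$. Let $\C'$ consist of $Y$ and the nonempty sets $S\setminus Y$ for $S\in\C_4$, and put $\D_2=\D_1\wedge\C'$. Suppose $\C'$ cuts an edge outside $X$. That edge lies inside $A$ and has exactly one end in $K_2$, so $\D_1$ already cuts it. The good edges counted in~\eqref{eq:saved} lie inside $Y$, so $\C'$ does not cut them. It follows that
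\[\Phi(\D_2)\le\Phi(\D_1)+P_4-4\cdot10^{-7}.\]
Since $N_4\le N_2$ and $N_2\ge1$, every cluster of $\C_4$ has at most $2\sqrt{N_2}$ nodes. Hence $|Y|\le8000\sqrt{N_2}$, and $N(\D_2)\le N_4+|Y|^2/2\le4\cdot10^7N_2$. By~\eqref{eq:small},
\[\Phi(\D_2)+\lambda_2N(\D_2)\le8-4\cdot10^{-7}+4\cdot10^7g\le8-4\eta=4a.\]
Thus $\D_2$ covers $[a,2]$.

\emph{Third refinement.} Let $\D_3=\D_2\wedge\C_4$. Every edge that it cuts is cut by $\D_1$ or belongs to $X$. Therefore
\[\Phi(\D_3)+\lambda_4N(\D_3)\le\Phi(\D_1)+P_4+\lambda_4N_4\le8-\eta/2.\]
So $\D_3$ covers $[2,4]$, and the lemma holds with $z=4$.
\end{proof}

\subsection{Assembling the Hierarchy}
\begin{theorem}\label{thm:four}
Every unweighted graph has a hierarchy that is $(4-10^{-17})$-approximate for LambdaPrime at every $\lambda\in(0,1)$.
\end{theorem}
\begin{proof}
In the original units, we maintain a level $x$ and a hierarchy that is $(4-g/64)$-approximate for all $\lambda\le\lambda_x$. Its finest member $\D$ satisfies $P(\D)\le(2-g/8)x$. Start with $x=1/2$ and $\D=\C_{1/2}$. This clustering cuts no edge, so it is optimal at both $0$ and $\lambda_{1/2}$, and by concavity at every parameter between them.

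In the units of a round, every refinement $\C$ of $\D$ has $P(\C)\le\Phi(\C)-g/8$. On any interval within $[1,8]$ that it covers, its score is therefore at most
\[4f(\lambda)-g/8\le(4-g/64)f(\lambda).\]
If $8x\le m$, apply Lemma~\ref{lem:round}. The last refinement has $P\le2z-g\le(2-g/8)z$, so the invariant holds at level $zx\ge2x$. Once $8x>m$, finish by doubling, replacing any level that does not exist by the top level $m/x$. These refinements cover $[1,m/x]\subseteq[1,8]$. Finally, $g/64>10^{-17}$.
\end{proof}

\section{Related Work}
\paragraph*{Graph Clustering with a Resolution Parameter}
Veldt, Gleich and Wirth~\cite{veldt} introduced LambdaCC. The closest work to ours is that of Gan et al.~\cite{gan}, who bound the size of exact and approximate families. Their approximation results hold for both objectives up to constants. Jeub et al.~\cite{jeub} and Bonald et al.~\cite{bonald} give practical ways to obtain a hierarchy from modularity at varying resolutions. We know of no earlier bounds on the price of hierarchy for LambdaPrime or LambdaCC.

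\paragraph*{The Price of Hierarchy}
Dasgupta and Long~\cite{dl}, Plaxton~\cite{plaxton} and Lin et al.~\cite{lin} construct nested solutions that are approximately optimal at every level for metric clustering and related problems. Theorem~\ref{thm:upper} follows their approach. Arutyunova and R\"oglin~\cite{ar} show that the price is exactly $4$ for discrete radius and $3+2\sqrt2$ for radius and diameter. Nikoleit et al.~\cite{nikoleit} give a lower bound of $(1+\sqrt5)/2$ for $k$-median. These lower bounds concern metric objectives with a prescribed number of clusters.

\paragraph*{Online Bidding and Contract Scheduling}
Chrobak et al.~\cite{ckny} reduce incremental medians to online bidding, and present the optimal ratios $4$ and $e$. Step~1 in the proof of Theorem~\ref{thm:e} is a continuous form of their randomized lower bound, in which we keep track of the slack. Both their lower-bound instance and that of~\cite{ar} use one coordinate per level, as our layered graphs do. The constant $\rho_k$ is the optimal acceleration ratio for scheduling a contract algorithm for one problem on $k$ processors~\cite{bpzf,lah}. The cross edges of Section~4 and the mixed clusterings of Section~5 are the ingredients that take us beyond these bidding bounds.

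\section{Discussion and Future Work}
Approximating families for all parameter regimes can be made nested at a constant loss, and that loss cannot be removed. We have determined it for LambdaCC with any number of hierarchies, and to first order for LambdaPrime with many hierarchies.

The main remaining question is the value of $\ppr_1$. Our bounds exclude both constants of online bidding, but leave almost all of the interval between them. We also do not know whether $\ppr_k<\rho_k$ for every $k\ge2$. Finally, our lower-bound graphs are very large, and it would be useful to know how the prices depend on $n$.

\end{document}
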